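# Unimodular triangulations of lattice octagons with ReLU layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider lattice polytopes whose facet normals are roots of a classical root system. In type A they have flag unimodular triangulations, and in type B they have unimodular triangulations. For types C and D, the existence of unimodular triangulations was left open by Haase, Paffenholz, Piechnik and Santos. We prove that they always exist. The polytopes in question are the octagons of static analysis, and our construction has a parallel in the tropical analysis of neural networks: once the variables are doubled, an octagon is described by difference constraints, on which ReLU acts without loss. A ReLU layer with a well-chosen bias splits each point in two, and each part lies in a polytope that is easy to triangulate. We also show that flagness does not extend beyond type A. In particular, some polytope of type B has no flag lattice triangulation and no quadratic Gröbner basis.

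## 1 Introduction and related work

Unimodular triangulations are a basic tool in integer programming, Ehrhart theory and toric geometry. Many lattice polytopes have none, so one would like to know which natural families do. A classical way to specify a family is to restrict the facet normals. A lattice polytope is *cut out by* a root system $\Phi$ if it is defined by inequalities $\langle\alpha,x\rangle\le\beta$ with $\alpha\in\Phi$, the lattice being the dual of the root lattice.

In type A, such polytopes have triangulations that are regular, unimodular and flag [3,9]. In type B, Haase, Paffenholz, Piechnik and Santos [7] obtain regular unimodular triangulations, by cutting the polytope into unit cubes. They leave types C and D open. There the lattice is $\mathbb Z^n\cup(\mathbb Z+\frac12)^n$, and cutting into cubes creates vertices outside it.

The same polytopes are familiar in program verification: type A gives zones, and types B, C and D give octagons [10]. Goubault, Palumby, Putot, Rustenholz and Sankaranarayanan [6] analyze neural networks by exploiting two facts. First, zones are tropical polyhedra, on which $\mathrm{ReLU}(s)=\max(s,0)$ acts exactly. Second, octagons fit in this setting once $x$ is replaced by $(x,-x)$. In the opposite direction, we use a ReLU layer to analyze an octagon. A periodic, two-sided form of ReLU maps the octagon into itself, and so does the part of the input that ReLU discards, after rescaling. We send the first part to an integer cube and the second to a half-integer cube.

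**Example 1 (Running example).** Let $P_0\subset\mathbb R^4$ be defined by
$$x_0+x_k\le1,\qquad x_k-x_0\le0,\qquad x_k+x_l\ge0\qquad(k\ne l\text{ in }\{1,2,3\}).$$
The nine slacks form a matrix whose rows and columns sum to 1:
$$\begin{pmatrix}1-x_0-x_1&x_0-x_2&x_1+x_2\\ x_0-x_3&x_2+x_3&1-x_0-x_2\\ x_1+x_3&1-x_0-x_3&x_0-x_1\end{pmatrix}.$$
This is an affine bijection from $\mathbb R^4$ onto the space of such matrices. The entries are integers exactly when $x\in\mathbb Z^4\cup(\mathbb Z+\frac12)^4$. So $P_0$ is the $3\times3$ Birkhoff polytope, cut out by $D_4$. Its lattice points are its six vertices
$$p^0=0,\quad p^1=e_0,\quad q^0=(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\quad q^k=q^0-e_k\quad(k=1,2,3).$$
Cutting along $x_1=0$ creates the vertex $(\frac12,0,\frac12,\frac12)$. Cutting along $x_0=\frac12$ creates the vertex $(\frac12,0,0,0)$. Neither is a lattice point. Our construction instead joins the integer segment $[p^0,p^1]$ to three half-integer triangles.

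**Contributions.** After the definitions of Section 2, we proceed as follows.

- Section 3 shows that a ReLU layer splits the points of an octagon, in a unique way, between a family of cubes and a complementary family of dual cubes (Theorem 1).
- Section 4 proves that every lattice polytope cut out by $C_n$ or $D_n$ has a unimodular triangulation (Theorem 2). This settles the existence question for all classical root systems.
- Section 5 shows that flag triangulations need not exist in types B, C and D. For C and D the running example suffices. For B we construct a polytope with no flag lattice triangulation and no quadratic Gröbner basis (Theorem 3).

**Related work.** Payne [14] showed, by Frobenius splitting, that polytopes cut out by classical root systems are normal: every lattice point of $kP$ is a sum of $k$ lattice points of $P$. To our knowledge this is the closest earlier result in types C and D. Normality is strictly weaker than the existence of a unimodular triangulation [2]. The Koszul property is also stated in [14]. Proposition 4 below shows that this part of the statement cannot hold for $D_4$ with the lattice used here; compare [4], which returns to the splitting method. Our proofs use neither statement.

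Several of our ingredients are standard. The doubling of variables used in [6] comes from the octagon domain [10]. Closure of difference constraints under rounding is basic in discrete convex analysis [11]. The pulling argument of Proposition 3 is the known criterion for compressed polytopes [13,16], used for type B in [7]. Joining a subcomplex to the dual of its complement is the principle behind Bier spheres [1].

For the negative results, the cubic relation of the Birkhoff polytope is classical, and other toric ideals without quadratic Gröbner bases appear in [12]. Gluing stable set polytopes orthant by orthant, as we do in Proposition 5, is studied in [8].

## 2 Preliminaries and notations

### 2.1 Zones and octagons

A *zone* is defined by constraints $y_u\le y_v+\beta$. An *octagon* is a polytope in $\mathbb R^n$ defined by constraints $\pm x_i\pm x_j\le\beta$ and $\pm2x_i\le\beta$. In the doubled variables $y=(x,-x)$, each of these reads $y_u\le y_v+\beta$. The octagon has *integer bounds* if every $\beta$ is an integer.

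The roots of $D_n$ are the vectors $\pm e_i\pm e_j$ with $i\neq j$. Adding $\pm e_i$ gives $B_n$, and adding $\pm2e_i$ gives $C_n$. Write $\mathbb H=\mathbb Z+\frac12$. The dual of the root lattice is $\mathbb Z^n$ for $B_n$, and
$$M=\mathbb Z^n\cup\mathbb H^n$$
for $C_n$ and $D_n$. Thus the polytopes of type B are the octagons with vertices in $\mathbb Z^n$, and those of type C are the octagons with vertices in $M$. Type D is a special case of type C. In all three cases the maximum of each root of $C_n$ over the polytope is an integer, so the bounds can be taken to be integers. We do not require polytopes to be full-dimensional.

### 2.2 Triangulations

All triangulations have lattice points as vertices. A simplex is *unimodular* if its edge vectors at a vertex extend to a basis of the lattice. A triangulation is *unimodular* if all its simplices are. It is *flag* if any set of vertices that are pairwise joined by edges spans one of its simplices.

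Given an order on the vertices of a polyhedral complex, the *pulling triangulation* is defined recursively. In each polytope, one cones the first vertex over the triangulations of the facets that do not contain it. These triangulations agree on common faces [5].

The *toric ideal* of a lattice polytope has one variable for each lattice point. A *fiber* is the set of all monomials with a given degree and a given sum of lattice points. The ideal is spanned by differences of monomials in the same fiber. For a term order, each fiber contains exactly one *standard* monomial, that is, one outside the initial ideal [15].

### 2.3 Cubes and dual cubes

For $z\in(\frac12\mathbb Z)^n$, let $I(z)=\{i:z_i\in\mathbb Z\}$ and $J(z)=\{j:z_j\in\mathbb H\}$. The *cube* and the *dual cube* with center $z$ are
$$F(z)=\{x: x_i=z_i\text{ on }I(z),\ |x_j-z_j|\le\tfrac12\text{ on }J(z)\},$$
$$F^*(z)=\{x: x_j=z_j\text{ on }J(z),\ |x_i-z_i|\le\tfrac12\text{ on }I(z)\}.$$
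They are the faces of the cubical tilings with vertex sets $\mathbb Z^n$ and $\mathbb H^n$ respectively. Write $z\preceq z'$ if, for each $i$, either $z_i=z'_i$, or $z_i\in\mathbb Z$ and $|z_i-z_i'|=\frac12$.

For $s\in\mathbb R$, let $c(s)=s$ if $s\in\mathbb Z$, and otherwise let $c(s)$ be the nearest element of $\mathbb H$. Let $c^*(s)=s$ if $s\in\mathbb H$, and otherwise let $c^*(s)$ be the nearest integer. Scalar functions act on vectors coordinatewise. Checking one coordinate at a time gives
$$x\in F(z)\iff c(x)\preceq z,\qquad x\in F^*(z)\iff z\preceq c^*(x).\tag{1}$$

## 3 Splitting an octagon with a ReLU layer

### 3.1 Periodic activations

An *activation* is a nondecreasing function $\varphi:\mathbb R\to\mathbb R$ such that $\varphi(-s)=-\varphi(s)$ and $\varphi(s+1)=\varphi(s)+1$. It need not be continuous. For instance, $c$ and $c^*$ are activations.

**Proposition 1 (Activations preserve octagons).** *Let $P$ be an octagon with integer bounds, $x\in P$, and $\varphi$ an activation. Then $\varphi(x)\in P$, and every constraint that is tight at $x$ is tight at $\varphi(x)$.*

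*Proof.* Since $\varphi$ is odd, it commutes with the doubling $x\mapsto(x,-x)$. For $\beta\in\mathbb Z$, the inequality $y_u\le y_v+\beta$ gives $\varphi(y_u)\le\varphi(y_v+\beta)=\varphi(y_v)+\beta$. The same holds with equalities. ∎

For a bias $0<\theta<\frac12$, define on $[-\frac12,\frac12]$
$$\rho_\theta(s)=\frac{\mathrm{ReLU}(s-\theta)-\mathrm{ReLU}(-s-\theta)}{1-2\theta},\qquad \kappa_\theta(s)=\frac{\max(-\theta,\min(s,\theta))}{2\theta}.$$
Both functions are odd, nondecreasing and fix $\pm\frac12$. They therefore extend uniquely to activations.

**Lemma 1.** *Let $x,p,q\in\mathbb R^n$ and $0<\theta<\frac12$. Then $p=\rho_\theta(x)$ and $q=\kappa_\theta(x)$ if and only if*
$$x=(1-2\theta)p+2\theta q\quad\text{and}\quad c(p)\preceq c^*(q).$$

*Proof.* It suffices to treat $n=1$. The pairs $(p,q)$ with $c(p)\preceq c^*(q)$ form a staircase, made of the segments $\{k\}\times[k-\frac12,k+\frac12]$ and $[k,k+1]\times\{k+\frac12\}$ for $k\in\mathbb Z$. The map $(p,q)\mapsto(1-2\theta)p+2\theta q$ sends these segments bijectively onto $[k-\theta,k+\theta]$ and $[k+\theta,k+1-\theta]$. It is thus a bijection from the staircase onto $\mathbb R$. On these two intervals its inverse is, respectively,
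$$x\mapsto\Big(k,\ k+\frac{x-k}{2\theta}\Big),\qquad x\mapsto\Big(k+\frac{x-k-\theta}{1-2\theta},\ k+\frac12\Big).$$
In both cases this is $(\rho_\theta(x),\kappa_\theta(x))$. ∎

### 3.2 Choice of the bias

Let $P$ be an octagon with integer bounds, and $Z=P\cap(\frac12\mathbb Z)^n$. Let $U\subseteq Z$ be a *down-set*: if $z\in Z$, $z'\in U$ and $z\preceq z'$, then $z\in U$. Put
$$L=\bigcup_{z\in U}P\cap F(z),\qquad L^*=\bigcup_{z\in Z\setminus U}P\cap F^*(z).\tag{2}$$

**Theorem 1 (Splitting).** *Every $x\in P$ satisfies exactly one of the following:*

1. *$x\in L$;*
2. *$x\in L^*$;*
3. *$x=(1-t)p+tq$ with $0<t<1$, $p\in L$, $q\in L^*$ and $c(p)\preceq c^*(q)$.*

*In the last case the triple $(t,p,q)$ is unique.*

The proof, in Appendix A, raises the bias until $\rho_\theta(x)$ enters $L$.

**Example 2 (Running example).** In $P_0$, take $U=\{p^0,\frac12p^1,p^1\}$. Then $L=[p^0,p^1]$, and $L^*$ is the union of the three triangles $q^0q^kq^l$ with $1\le k<l\le3$. For $x=(\frac12,\frac3{10},\frac1{10},\frac1{10})$, the right bias is $\theta=\frac3{10}$. It gives
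$$\rho_\theta(x)=(\tfrac12,0,0,0),\qquad\kappa_\theta(x)=(\tfrac12,\tfrac12,\tfrac16,\tfrac16).$$
These are the midpoint of $[p^0,p^1]$ and the barycenter of $q^0q^2q^3$.

## 4 Triangulation of polytopes of types C and D

Let now $P$ be an octagon with vertices in $M$. We need a down-set $U$ for which all the pieces in (2) are lattice polytopes.

Say that $z\in Z$ is *pinned at $i$* if $x_i$ is constant on the smallest face of $P$ containing $z$. This face has a vertex in $M$, so:

> $(\ast)$ No $z\in Z$ is pinned both at an index of $I(z)$ and at an index of $J(z)$.

We take
$$U=\{z\in Z\setminus\mathbb H^n:\ z\text{ is not pinned at any index of }J(z)\}.$$
This set contains every integer point of $P$. For $P_0$ it is the set of Example 2.

**Proposition 2 (The pieces are lattice polytopes).** *The set $U$ is a down-set. For $z\in U$, the vertices of $P\cap F(z)$ lie in $\mathbb Z^n$. For $z\in Z\setminus U$, the vertices of $P\cap F^*(z)$ lie in $\mathbb H^n$.*

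Appendix B contains the proof. The pieces of $L$, with their faces, form a polyhedral complex, since they are the intersections of $P$ with cells of a tiling. The same is true of $L^*$. Let $\mathcal S$ and $\mathcal S^*$ be pulling triangulations of these two complexes.

**Proposition 3.** *The edge vectors at a vertex of any simplex of $\mathcal S$ or $\mathcal S^*$ extend to a basis of $\mathbb Z^n$.*

For completeness, Appendix C gives the short argument.

Each $\sigma\in\mathcal S$ lies in a cube, and its relative interior lies in the relative interior of one face of that cube. So $c$ takes a constant value $c(\sigma)$ on it, and $c(\sigma)\in U$ by (1) and Proposition 1. Likewise, $c^*$ takes a constant value $c^*(\tau)\in Z\setminus U$ on the relative interior of each $\tau\in\mathcal S^*$.

**Theorem 2.** *Every lattice polytope $P$ cut out by $C_n$ or $D_n$ has a unimodular triangulation with respect to $M$, namely*
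$$\mathcal T=\mathcal S\cup\mathcal S^*\cup\{\operatorname{conv}(\sigma\cup\tau):\ \sigma\in\mathcal S,\ \tau\in\mathcal S^*,\ c(\sigma)\preceq c^*(\tau)\}.$$

*Proof.* We first show that the members of $\mathcal T$ are unimodular simplices for $M$.

If $\sigma\in\mathcal S$, then $c(\sigma)\notin\mathbb H^n$, so some coordinate is constant on $\sigma$. A vector of $M$ parallel to $\sigma$ then has a zero coordinate, and so belongs to $\mathbb Z^n$. By Proposition 3, $\sigma$ is unimodular for $M$. The same argument applies to $\tau\in\mathcal S^*$, because $c^*(\tau)\notin\mathbb Z^n$.

Now suppose $z=c(\sigma)\preceq z'=c^*(\tau)$. As $z\in U$ and $z'\notin U$, these points differ. So there is an index $j$ with $z_j\in\mathbb Z$ and $z_j'=z_j\pm\frac12$. The sets $J(z)$, $I(z')$ and $\{j\}$ are pairwise disjoint.

Choose vertices $p$ of $\sigma$ and $q$ of $\tau$. The edge vectors of $\sigma$ at $p$ are supported on $J(z)$, and those of $\tau$ at $q$ are supported on $I(z')$. By Proposition 3, together they extend to a basis of $\Lambda=\{m\in\mathbb Z^n:m_j=0\}$.

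The vector $w=q-p$ lies in $M$ and has $w_j=\pm\frac12$. For $m\in M$, the ratio $m_j/w_j$ is an integer. The vector $m-(m_j/w_j)w\in M$ has $j$-th coordinate zero, and so lies in $\Lambda$. Hence $M=\mathbb Zw\oplus\Lambda$, and $\operatorname{conv}(\sigma\cup\tau)$ is a unimodular simplex.

Next, $\mathcal T$ is closed under taking nonempty faces. Indeed, by (1), passing to a face of $\sigma$ can only decrease $c(\sigma)$, and passing to a face of $\tau$ can only increase $c^*(\tau)$.

Finally, all members of $\mathcal T$ lie in $P$. The relative interior of $\operatorname{conv}(\sigma\cup\tau)$ consists of the points $(1-t)p+tq$, with $0<t<1$ and with $p,q$ in the relative interiors of $\sigma,\tau$. By Theorem 1, each point of $P$ lies in the relative interior of exactly one member of $\mathcal T$. A family of simplices that is closed under faces and has this property is a triangulation of $P$. ∎

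**Example 3 (Running example).** For $P_0$, the maximal simplices of $\mathcal T$ are the three simplices $p^0p^1q^0q^kq^l$ with $1\le k<l\le 3$.

**Corollary 1.** *Let $\Phi$ be a root system whose irreducible components have type A, B, C or D. Every lattice polytope $P$ cut out by $\Phi$ has a unimodular triangulation. In particular, every lattice point of $kP$ is a sum of $k$ lattice points of $P$, of which at most $\dim P+1$ are distinct.*

*Proof.* Both $P$ and the lattice are products over the components of $\Phi$. Each factor has a unimodular triangulation, by [3] in type A, by [7] in type B, and by Theorem 2 in types C and D. A product of polytopes with unimodular triangulations has one [7]. For the last assertion, let $y$ be a lattice point of $kP$. The barycentric coordinates of $y/k$ in a unimodular simplex containing it are multiples of $1/k$. ∎

## 5 Obstructions to flag triangulations

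### 5.1 Types C and D

**Proposition 4.** *The polytope $P_0$ has no flag triangulation, and its toric ideal is not generated by quadrics.*

*Proof.* Up to scaling, the only affine relation among its six lattice points is $p^0+p^1+q^0=q^1+q^2+q^3$. The toric ideal is therefore nonzero but contains no quadric. Moreover, the midpoint of two vertices has no other expression as a convex combination of vertices, so any two vertices span an edge. A flag triangulation would then contain a simplex with six vertices, which is impossible in dimension 4. ∎

### 5.2 Type B

In type B we use an obstruction that involves many faces at once. The *bowtie* is the lattice polytope
$$\{\xi\in[0,1]^4:\ \xi_i+\xi_j\le1\text{ for }i\in\{1,2\},\ j\in\{3,4\}\}.$$
Its seven lattice points are the vertices of two square faces, which meet at the origin. We call the origin its *center*.

If a face of a lattice polytope is a unit square, a triangulation *selects* one of its diagonals. So does a term order: the two diagonals form a fiber, and we select the standard one.

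**Lemma 2.** *Suppose a face of a lattice polytope is lattice-isomorphic to the bowtie. For any flag triangulation, or any term order with a quadratic Gröbner basis, at least one of the two selected diagonals contains the center.*

*Proof.* Otherwise the selected diagonals are $\{e_1,e_2\}$ and $\{e_3,e_4\}$. Each face $\xi_i+\xi_j=1$ is a tetrahedron, with vertices $e_i$, $e_1+e_2$, $e_j$ and $e_3+e_4$. So in each of the triples
$$\{e_1,\ e_2,\ e_3+e_4\},\qquad\{e_3,\ e_4,\ e_1+e_2\},$$
every pair is either a selected diagonal or an edge of the polytope of lattice length one. The two triples have the same sum.

A flag triangulation would thus contain two distinct triangles with the same barycenter. For a term order, all these pairs give standard monomials. With a quadratic Gröbner basis, both triples would then give standard monomials, in the same fiber. Both conclusions are impossible. ∎

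To put many bowties on one octagon, we use doubling again. Two nonnegative quantities that are never both positive can be stored in one coordinate $y$, as $\mathrm{ReLU}(y)$ and $\mathrm{ReLU}(-y)$. For a graph $\Gamma$ on a set $V$ and for $K\subseteq V$, let
$$\mathrm{St}(K)=\{x\in[0,1]^V:\ x_u=0\text{ for }u\notin K,\quad x_u+x_v\le1\text{ for all edges }uv\}.$$

**Proposition 5 (Realization by an octagon).** *Declare some pairs of distinct nonadjacent nodes of $\Gamma$ to be* exclusive*, in such a way that every odd cycle contains an exclusive pair. Then there are a full-dimensional octagon $P\subset\mathbb R^d$ with vertices in $\mathbb Z^d$ and an affine map $\iota:\mathbb R^V\to\mathbb R^d$ such that:*

- *$\iota$ has integer coefficients, and each $x_u$ is one of the coordinates of $\iota(x)$;*
- *$\iota(\mathrm{St}(K))$ is a face of $P$ whenever $K$ contains no exclusive pair.*

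The construction is in Appendix D. We apply it to two rings of ten bowties each, which share one square. Whichever diagonal of that square is selected, one ring is left with nine diagonals to cover its ten centers. Appendix E gives the graph and proves the following.

**Theorem 3.** *For some $d$, there is a full-dimensional lattice polytope cut out by $B_d$ that has no flag triangulation, unimodular or not, and whose toric ideal has no quadratic Gröbner basis for any term order.*

## 6 Conclusion and future work

Lattice polytopes cut out by classical root systems always have unimodular triangulations. Type A is the only one of the four families in which these can always be chosen flag.

We have not decided whether the triangulation can be chosen regular in types C and D. The proof of Theorem 2 leaves some freedom for this: it works with any pulling orders, and with any down-set that contains the integer points, avoids $\mathbb H^n$ and satisfies Proposition 2. We also made no attempt to minimize the dimension in Theorem 3.

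## A Proof of Theorem 1

By Proposition 1, the maps $c$ and $c^*$ send $P$ into $Z$. Since $U$ is a down-set, (1) gives
$$L=\{p\in P:c(p)\in U\},\qquad L^*=\{q\in P:c^*(q)\notin U\}.$$

Fix $x\in P$. For $0\le\theta<\frac12$, let $z(\theta)_i$ be the integer nearest to $x_i$ if $\operatorname{dist}(x_i,\mathbb Z)\le\theta$, and $c(x_i)$ otherwise. The point $z(\theta)$ is the image of $x$ under an activation, so it lies in $Z$.

The map $\theta\mapsto z(\theta)$ is a right-continuous step function with finitely many steps, and it is nonincreasing for $\preceq$. Write $z(\theta^-)$ for its left limit. Then $z(0)=c(x)$ and $z(\frac12^-)=c^*(x)$. For $0<\theta<\frac12$, the formulas in the proof of Lemma 1 give
$$c(\rho_\theta(x))=z(\theta),\qquad c^*(\kappa_\theta(x))=z(\theta^-).$$

By Lemma 1, a triple as in case 3 must be $(2\theta,\rho_\theta(x),\kappa_\theta(x))$ for some $0<\theta<\frac12$. Both $\rho_\theta(x)$ and $\kappa_\theta(x)$ lie in $P$ by Proposition 1. So this triple meets the conditions of case 3 exactly when
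$$z(\theta)\in U\quad\text{and}\quad z(\theta^-)\notin U.\tag{3}$$

The set $\{\theta:z(\theta)\in U\}$ is either empty or an interval $[\theta_0,\frac12)$. It is empty exactly when $x\in L^*$, and $\theta_0=0$ exactly when $x\in L$. In these two cases no $\theta$ satisfies (3). In the remaining case $\theta_0>0$, and $\theta_0$ is the only solution of (3). ∎

## B Proof of Proposition 2

Let $T(x)$ be the set of roots whose constraints are tight at $x$. These equalities define the affine hull of the smallest face containing $x$. So $z$ is pinned at $i$ if and only if $e_i\in\operatorname{span}T(z)$.

Since the bounds are integers, a tight root $\pm e_i\pm e_j$ forces $x_i\equiv\pm x_j$ modulo 1. Hence $x_i\in\mathbb Z$ if and only if $x_j\in\mathbb Z$, and $x_i\in\mathbb H$ if and only if $x_j\in\mathbb H$. We use this in each of the three steps.

*Down-set.* Let $z\preceq z'$ in $Z$, with $z\notin U$. If $z\in\mathbb H^n$, then $z'=z$. Otherwise $z$ is pinned at some $j\in J(z)$. Every root of $T(z)$ is supported on $I(z)$ or on $J(z)$, so $e_j$ lies in the span of those supported on $J(z)$. These are tight at $z'$, which agrees with $z$ on $J(z)$. Thus $z'$ is pinned at $j\in J(z')$, and $z'\notin U$.

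*Cubes.* Let $z\in Z$, and let $v$ be a vertex of $P\cap F(z)$. Suppose that $J=\{j:v_j\notin\mathbb Z\}$ is nonempty. Then $J\subseteq J(z)$, and $c(v)$ agrees with $z$ on $J$.

No constraint of the cube that involves a coordinate of $J$ is tight at $v$. Each root of $T(v)$ is supported inside $J$ or outside $J$. As $v$ is a vertex, those supported inside $J$ must span $\mathbb R^J$. By Proposition 1 they are tight at $c(v)$, and hence at $z$. So $z$ is pinned at every index of $J$, and $z\notin U$.

*Dual cubes.* Let $z\in Z\setminus U$, and let $v$ be a vertex of $P\cap F^*(z)$. Suppose that $I=\{i:v_i\notin\mathbb H\}$ is nonempty. Then $I\subseteq I(z)$, and $c^*(v)$ agrees with $z$ on $I$.

As in the previous step, the roots of $T(v)$ supported inside $I$ span $\mathbb R^I$. They are tight at $c^*(v)$, and hence at $z$. So $z$ is pinned at an index of $I(z)$, and in particular $z\notin\mathbb H^n$. Since $z\notin U$, it is also pinned at an index of $J(z)$. This contradicts $(\ast)$. ∎

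## C Proof of Proposition 3

Translation by $(\frac12,\dots,\frac12)$ exchanges cubes with dual cubes and keeps the bounds integral. It therefore suffices to treat a face $Q$ of a polytope $P\cap F(z)$ with integer vertices.

Discard the constraints of $P$ that hold on all of $F(z)$, and divide the constraints $\pm2x_i\le\beta$ by 2. A facet $Q'$ of $Q$ is obtained by making one of the remaining constraints, or a constraint of the cube, tight. Write it as $\ell(x)\le k$. The form $\ell$ has integer coefficients, and $k\in\mathbb Z$ because $Q'$ has integer vertices.

We claim that $\ell\ge k-1$ on $Q$. For $\ell=\pm x_i$ this is clear. For $\ell=\pm x_i\pm x_j$, the range of $\ell$ on the cube has integer endpoints and length at most 2. Its upper endpoint is at least $k+1$, since the constraint was not discarded. The claim follows.

Thus every vertex $v$ of $Q$ outside $Q'$ has $\ell(v)=k-1$. The cone with apex $v$ over a simplex of $Q'$ that is unimodular for $\mathbb Z^n$ is then unimodular for $\mathbb Z^n$. Induction on $\dim Q$ finishes the proof. ∎

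## D Proof of Proposition 5

*Construction.* A *half-edge* $g$ is an edge of $\Gamma$ together with one of its endpoints $u(g)$. Two half-edges $g,g'$ are *opposed* if $\{u(g),u(g')\}$ is exclusive.

We use a coordinate $x_u$ for each $u\in V$, and coordinates $w_{gg'}$ and $y_{gg'}$ for each ordered opposed pair. By convention $y_{g'g}=-y_{gg'}$, so these two symbols share one coordinate.

Define a graph $\widehat\Gamma$ whose nodes are all these symbols. If $g_1,\dots,g_r$ are the half-edges opposed to $g$, the *leg* of $g$ is the path
$$x_{u(g)},\ w_{gg_1},\ y_{gg_1},\ \dots,\ w_{gg_r},\ y_{gg_r},$$
of length $2r\ge0$. For each edge of $\Gamma$, join the last nodes of its two legs. Thus $\widehat\Gamma$ is obtained from $\Gamma$ by replacing every edge with a path of odd length. Define $P$ by
$$\xi\le1\text{ for all nodes }\xi,\qquad \xi+\eta\le1\text{ for all edges }\xi\eta,\qquad x_u\ge0,\qquad w_{gg'}\ge0.$$
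This is a bounded octagon. The point with all $x_u=w_{gg'}=\frac14$ and all $y_{gg'}=0$ is interior.

*Integrality.* Fix a sign for each $y$-coordinate. Let $\Xi$ be the set of nodes that are then nonnegative: all $x_u$, all $w_{gg'}$, and exactly one of each pair $y_{gg'},y_{g'g}$. In this orthant, the constraints involving a node outside $\Xi$ are redundant. So the corresponding part of $P$ is the subset of $[0,1]^\Xi$ defined by the edge constraints of the induced graph $\widehat\Gamma[\Xi]$.

An odd cycle of $\widehat\Gamma$ subdivides an odd cycle of $\Gamma$, which contains an exclusive pair. It therefore contains the whole legs of two opposed half-edges $g,g'$, and so both $y_{gg'}$ and $y_{g'g}$. Hence $\widehat\Gamma[\Xi]$ is bipartite. Its incidence matrix is totally unimodular, so this part of $P$ has integer vertices. Every vertex of $P$ is a vertex of one such part.

*Faces.* Define $\iota(x)$ by keeping the coordinates $x_u$ and setting
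$$w_{gg'}=1-x_{u(g)},\qquad y_{gg'}=x_{u(g)}-x_{u(g')}.$$
Let $K$ contain no exclusive pair. Consider the face of $P$ on which the following constraints are tight:

- all edge constraints on the legs of half-edges $g$ with $u(g)\in K$;
- $x_u\ge0$ for $u\notin K$, and $w_{gg'}\le1$ for $u(g)\notin K$;
- $w_{gg'}+y_{gg'}\le1$ when neither $u(g)$ nor $u(g')$ is in $K$.

For opposed $g,g'$, at most one of $u(g),u(g')$ lies in $K$. If $u(g)\in K$, the first group gives $w_{gg'}=1-x_{u(g)}$ and $y_{gg'}=x_{u(g)}$, which also determines $y_{g'g}$. If neither lies in $K$, the last two groups give $y_{gg'}=0$. So the solutions of these equalities are exactly the points $\iota(x)$ with $x$ supported on $K$.

If such a point lies in $P$, then $x\in[0,1]^V$. For an edge $uv$ inside $K$, the last nodes of its two legs have values $x_u$ and $x_v$, so $x_u+x_v\le1$. Hence $x\in\mathrm{St}(K)$. Conversely, if $x\in\mathrm{St}(K)$, then $y_{gg'}\le x_{u(g)}$ for all opposed pairs, and $\iota(x)$ satisfies every constraint of $P$. The face is therefore $\iota(\mathrm{St}(K))$. ∎

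## E Proof of Theorem 3

*The graph.* There are five shared nodes $o,a,a',b,b'$ and two *rings*. Each ring has its own private nodes $n_2,\dots,n_8$ and $s_1,\dots,s_9$. Indices are taken modulo 10, and there is no node $s_0$. Each ring has ten *blocks*: $N_0=\{o\}$, $N_i=\{n_i\}$ for $2\le i\le8$, and

- $N_1=\{a,b\}$ and $N_9=\{a',b'\}$ in the first ring;
- $N_1=\{a,b'\}$ and $N_9=\{a',b\}$ in the second ring.

The edges of $\Gamma$ are $aa'$, $bb'$ and, in each ring:

- all pairs between $N_i$ and $N_{i+2}$, for $i\ne9$;
- all pairs between $N_i$ and $N_{i+3}$, for all $i$;
- all pairs between $s_i$ and $N_{i-2}\cup N_{i+2}$, for $1\le i\le9$;
- the pairs $s_is_{i+1}$, for $1\le i\le8$.

The only edges between shared nodes are $aa'$ and $bb'$. In both rings they join $N_9$ to $N_1$.

*Exclusive pairs.* Each ring has ten *windows*
$$K_j=N_{j-1}\cup N_j\cup N_{j+1}\cup N_{j+2}\cup\{s_j,s_{j+1}\},$$
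with $s_0$ omitted. Every edge of $\Gamma$ lies in a window. Each window induces a bipartite graph, with sides $N_{j-1}\cup N_j\cup\{s_j\}$ and $N_{j+1}\cup N_{j+2}\cup\{s_{j+1}\}$. Declare a pair exclusive if it lies in no window.

We claim that a set $K$ with no exclusive pair lies in a window. Private nodes of different rings are exclusive, so $K$ lies in one ring. Any two of its nodes lie in a common window of that ring; for two shared nodes, take $K_0$. A node of $N_i$ belongs to $K_j$ exactly when $j\in[i-2,i+1]$, and $s_i$ belongs to $K_j$ exactly when $j\in[i-1,i]$.

The nodes of $K$ thus give pairwise intersecting arcs of $\mathbb R/10\mathbb Z$, with integer endpoints and length at most 3. All of them meet one fixed arc, so they lie in an arc of length at most 9. By Helly's theorem for intervals, they have a common integer point $j$. Then $K\subseteq K_j$, which proves the claim.

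Consequently every odd cycle contains an exclusive pair. Let $P$ be the octagon given by Proposition 5. We identify each $\mathrm{St}(K_j)$ with the corresponding face of $P$; this identification preserves lattice points.

*Squares and bowties.* In each ring, let $v_j$ be the indicator vector of $N_j\cup N_{j+1}$. For $1\le j\le9$, let $S_j$ be the square with vertices
$$v_{j-1},\quad v_j,\quad v_{j-1}+e_{s_j},\quad v_j+e_{s_j}.$$
Here $v_{j-1}$ and $v_j$ are adjacent corners.

Let $S_0$ be the square whose vertices are the indicator vectors of $\{o,a,b\}$, $\{o,a',b\}$, $\{o,a',b'\}$ and $\{o,a,b'\}$. It is common to both rings. One of its diagonals is the pair $\{v_9,v_0\}$ of the first ring, and the other is the pair $\{v_9,v_0\}$ of the second.

Let $W_j$ be the face of $\mathrm{St}(K_j)$ on which the edge constraints between $N_{j-1}$ and $N_{j+1}$, and those between $N_j$ and $N_{j+2}$, are tight. It is parametrized by two pairs of coordinates.

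- For $1\le j\le8$, the coordinates are equal within each block. The pairs are $(x_{N_{j-1}},x_{s_j})$ and $(x_{N_{j+2}},x_{s_{j+1}})$.
- For $j=0$, they are the two coordinates of $N_9$, and $(x_{n_2},x_{s_1})$.
- For $j=9$, they are $(x_{n_8},x_{s_9})$, and the two coordinates of $N_1$.

In each case the remaining edge constraints say exactly that a coordinate of the first pair and a coordinate of the second have sum at most 1. So $W_j$ is a bowtie, with center $v_j$ and squares $S_j$ and $S_{j+1}$.

*The contradiction.* Suppose $P$ has a flag triangulation, or a term order with a quadratic Gröbner basis. Consider the ring whose pair $\{v_9,v_0\}$ is not the selected diagonal of $S_0$. That diagonal contains none of the ten centers $v_0,\dots,v_9$ of this ring. For $1\le j\le9$, the selected diagonal of $S_j$ contains exactly one of them. Some center $v_j$ therefore lies on the selected diagonal of neither $S_j$ nor $S_{j+1}$. This contradicts Lemma 2 for the face $W_j$. ∎
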